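# A SHORT PROOF OF FINITE TERMINATION FOR A PROXIMAL BUNDLE METHOD WITH FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Solodov proved that a proximal bundle method with inexact function and subgradient values stops after finitely many iterations if the error bounds are asymptotically below an explicit fraction of the optimality tolerance. The objective is a finite convex function on $\Re^n$, bounded below, and the proximal parameter is eventually nondecreasing along null steps. We give a short, self-contained proof. Its key step evaluates the newest cutting plane at the reflection of the next trial point through the current one. This yields Solodov's constant directly, with no Lipschitz constant, no bound on subgradients and no dual subproblem. His monotonicity assumption on the errors is not needed. Under the same hypotheses, a variant of the step improves the fraction from $(1-\sigma)/(4-2\sigma)$ to $(1-\sigma)/(3-2\sigma)$, where $\sigma$ is the descent parameter. An example shows that no larger fraction is valid in general for this algorithm.

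**Key words.** Convex optimization, bundle methods, inexact oracle, finite termination, stability.

**AMS subject classifications.** 90C25, 90C30.

## 1 Introduction

Let $f:\Re^n\to\Re$ be convex, possibly nonsmooth. The problem to be solved is

$$\min_x\{f(x)\mid x\in\Re^n\}. \tag{1}$$

Access to $f$ is through an inexact oracle. At a trial point $z^k$ it supplies a number $\tilde f_k$, a vector $y^k$ and an error bound $\tilde\varepsilon_k\ge0$ such that

$$\tilde f_k\ge f(z^k)-\tilde\varepsilon_k,\qquad l_k(x):=\tilde f_k+\langle y^k,x-z^k\rangle\le f(x)\quad\forall\,x\in\Re^n. \tag{2}$$

Such data arise, for instance, when $f$ is a Lagrangian dual function and the maximization defining it is stopped early.

Kiwiel [5] proved convergence of a proximal bundle method in this setting when the errors vanish. Solodov [11, Theorem 3] showed that, to reach a tolerance $\Delta_{\rm opt}>0$, the errors need only fall below a fixed fraction of $\Delta_{\rm opt}$. The purpose of this note is to simplify the proof of that theorem.

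The difficulty is to rule out an endless run of null steps. It is classical, and easy, that in such a run the trial points are bounded and consecutive ones approach each other. One must then answer the following question:

> The newest cutting plane is high at the current trial point. Why can it not be low at the next one?

The proofs known to us answer it by controlling slopes. In [11], after the subproblem has been analyzed through its dual, a Lipschitz constant common to $f$ and all its models is used to derive a quadratic recursion for the predicted descent. The shortest earlier route we know is the primal argument of Correa and Lemaréchal [1], with its inexact versions by Kiwiel [6] and by de Oliveira, Sagastizábal and Lemaréchal [9]. It rests on the local Lipschitz property of $f$ or the local boundedness of its approximate subgradients. The complexity analyses for exact data in [2, 3] estimate a subproblem with two cuts and then bound the subgradients in that estimate. Liao and Zheng [8] work with a Hölder condition on the subgradients.

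We answer the question without estimating any slope. An affine function rises on one side of a point by exactly as much as it falls on the other. So if the cut were low at the next trial point, it would lie above $f$ at the mirror image of that point. Writing this down gives, at every null step,

$$\delta_{k+1}-\sigma\delta_k<2\tilde\varepsilon_{k+1}+f(2z^{k+1}-z^{k+2})-f(z^{k+1}),$$

where $\delta_k$ is the predicted descent and $\sigma$ is the parameter of the descent test. Continuity of $f$ then gives the theorem, with exactly the constant of [11]. The vectors $y^k$ never appear in the proof.

The other ingredients are not new. Aggregation goes back to Kiwiel [4]. Lemma 1 and the estimates (13) below are standard; compare [1, 6, 9, 11] and [8, Lemma 2]. The treatment of descent steps is that of [11]. Reflection and extrapolation through a point are familiar from textbook proofs of the continuity of convex functions and the local boundedness of subdifferentials (see [7, 10] for this theory). Our contribution is to apply the device directly to two consecutive trial points, which we have not seen done before. We also determine the best constant in the theorem.

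Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and inequalities between functions are pointwise. We write $d\in\partial_\varepsilon f(x)$ if $f\ge f(x)+\langle d,\cdot-x\rangle-\varepsilon$. Two facts of convex analysis are used. One is the first-order optimality condition for a convex function plus a convex quadratic. The other is that a finite convex function on $\Re^n$ is continuous [10, Corollary 10.1.1], hence uniformly continuous on bounded sets.

## 2 The Method

We restate Algorithm 2.1 of [11] in lighter notation. The bundle $B_k$ is a finite family of affine functions, made up of oracle cuts $l_i$ and aggregate cuts $l_i^a$. The model and the largest error bound in the bundle are

$$\varphi_k(x):=\max\{l(x)\mid l\in B_k\},\qquad E_k:=\max\{\tilde\varepsilon_i\mid i\le k,\ l_i\in B_k\}.$$

The newest cut $l_k$ always belongs to $B_k$, so $\tilde\varepsilon_k\le E_k$. The precision requirement, condition (6) of [11], reads

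$$\epsilon:=\limsup_k E_k<\frac{1-\sigma}{2(2-\sigma)}\,\Delta_{\rm opt}. \tag{3}$$

**Algorithm 2.1** The data are $\Delta_{\rm opt}>0$, $\sigma\in(0,1)$, $x^0\in\Re^n$ and an integer $B_{\max}\ge2$. Call the oracle at $z^0:=x^0$, and put $\bar f_0:=\tilde f_0$, $B_0:=\{l_0\}$, $K_d:=\emptyset$. For $k=0,1,\dots$ do the following.

1. `Trial point.` Pick $\gamma_k>0$ and let $z^{k+1}$ solve
$$\min_x\Big\{\varphi_k(x)+\frac{\gamma_k}{2}\|x-x^k\|^2\Big\}. \tag{4}$$

2. `Predicted descent and aggregate cut.` Put
$$\delta_k:=\bar f_k-\varphi_k(z^{k+1})-\frac{\gamma_k}{2}\|z^{k+1}-x^k\|^2, \tag{5}$$
$$d^k:=\gamma_k(x^k-z^{k+1}),\qquad l_k^a(x):=\varphi_k(z^{k+1})+\langle d^k,x-z^{k+1}\rangle .$$

3. `Termination.` Stop if
$$\delta_k+2E_k\le\Delta_{\rm opt}. \tag{6}$$

4. `Oracle call.` Obtain data satisfying (2) at $z^{k+1}$.

5. `Descent or null step.` If
$$\tilde f_{k+1}+\tilde\varepsilon_{k+1}\le\bar f_k-\sigma\delta_k, \tag{7}$$
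put $x^{k+1}:=z^{k+1}$, $\bar f_{k+1}:=\tilde f_{k+1}$, and add $k+1$ to $K_d$ (a descent step). If not, put $x^{k+1}:=x^k$, $\bar f_{k+1}:=\bar f_k$ (a null step).

6. `Bundle update.` If $B_k$ has fewer than $B_{\max}$ members, form $B_{k+1}$ by adding $l_{k+1}$. If not, remove at least two members other than $l_{k_0}$, where $k_0:=\max(K_d\cup\{0\})$, and add both $l_k^a$ and $l_{k+1}$.

By (2), $\bar f_k\le f(x^k)$ for all $k$. The convention $k_0=0$ before the first descent step is implicit in [11]. The rule protecting $l_{k_0}$ can always be obeyed when $B_{\max}\ge3$. It matters for Proposition 2, whereas Lemma 1 and Theorem 3 hold whichever members are removed.

## 3 Convergence Properties

We first record the standard properties of the aggregate cut.

**Lemma 1** *At every iteration $k$, we have $l_k^a\le\varphi_k\le f$ and*

$$l_k^a(x)+\frac{\gamma_k}{2}\|x-x^k\|^2=\bar f_k-\delta_k+\frac{\gamma_k}{2}\|x-z^{k+1}\|^2\quad\forall\,x\in\Re^n. \tag{8}$$

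*If the method does not stop at iteration $k$, then*

$$\max\{l_k^a,l_{k+1}\}\le\varphi_{k+1}\le\max\{\varphi_k,l_{k+1}\}. \tag{9}$$

**Proof.** The optimality condition for (4) is $d^k\in\partial\varphi_k(z^{k+1})$, that is, $l_k^a\le\varphi_k$. This gives (9) in both branches of Step 6. Since $\varphi_0=l_0$ and every $l_i\le f$, (9) gives $\varphi_k\le f$ by induction. The two sides of (8) are quadratics with the same Hessian, and at $z^{k+1}$ both have zero gradient and value $\bar f_k-\delta_k$. ■

The following statement, the counterpart of [11, Proposition 2], explains what termination achieves. The proof of Theorem 3 does not depend on it.

**Proposition 2** *If (6) holds at iteration $k$, then $\varepsilon_k:=f(x^k)-l_k^a(x^k)$ is nonnegative and*

$$d^k\in\partial_{\varepsilon_k}f(x^k),\qquad\frac{1}{2\gamma_k}\|d^k\|^2+\varepsilon_k\le\Delta_{\rm opt}. \tag{10}$$

**Proof.** Nonnegativity and the inclusion follow from $l_k^a\le f$. Taking $x=x^k$ in (8) shows that the sum in (10) equals $\delta_k+f(x^k)-\bar f_k$. The cut that supplied the value $\bar f_k$ at $x^k$ is still in $B_k$, so $f(x^k)-\bar f_k\le E_k$. Now apply (6). ■

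We come to the main result. It is [11, Theorem 3] without the hypothesis that $\tilde\varepsilon_{k+1}\le\tilde\varepsilon_k$ for large $k\notin K_d$.

**Theorem 3** *Let $f$ be bounded below, and let $\gamma_{k+1}\ge\gamma_k$ for all sufficiently large $k\notin K_d$. Then no infinite run of Algorithm 2.1 satisfies (3).*

**Proof.** Suppose that an infinite run satisfies (3). Since (6) always fails,

$$\liminf_k\delta_k\ \ge\ \Delta_{\rm opt}-2\epsilon\ >\ \frac{2\epsilon}{1-\sigma}\ \ge\ 0. \tag{11}$$

By (2) and (7), a descent step gives $f(x^{k+1})\le\bar f_k-\sigma\delta_k\le f(x^k)-\sigma\delta_k$. As $f$ is bounded below, (11) allows only finitely many such steps.

Thus for all large $k$ the step is null, $x^k=\hat x$ and $\bar f_k=\bar f$ are constant, and $\gamma_{k+1}\ge\gamma_k\ge\gamma$ for a fixed $\gamma>0$. For these $k$, (8) and $l_k^a\le\varphi_{k+1}$ give

$$\bar f-\delta_k+\frac{\gamma}{2}\|x-z^{k+1}\|^2\le\varphi_{k+1}(x)+\frac{\gamma_{k+1}}{2}\|x-\hat x\|^2\quad\forall\,x\in\Re^n. \tag{12}$$

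The right side equals $\bar f-\delta_{k+1}$ at $x=z^{k+2}$, and is at most $f(\hat x)$ at $x=\hat x$. Hence

$$\frac{\gamma}{2}\|z^{k+2}-z^{k+1}\|^2\le\delta_k-\delta_{k+1},\qquad\frac{\gamma}{2}\|\hat x-z^{k+1}\|^2\le f(\hat x)-\bar f+\delta_k. \tag{13}$$

So $\delta_k$ is eventually nonincreasing and, by (11), has a finite limit $\bar\delta$. It follows from (13) that $z^{k+2}-z^{k+1}\to0$ and that $\{z^k\}$ is bounded.

Now let $w^k:=2z^{k+1}-z^{k+2}$ be the reflection of $z^{k+2}$ through $z^{k+1}$. The cut $l_{k+1}$ is affine and lies below both $f$ and $\varphi_{k+1}$, while $\varphi_{k+1}(z^{k+2})\le\bar f-\delta_{k+1}$ by (5). Therefore

$$2\tilde f_{k+1}=l_{k+1}(w^k)+l_{k+1}(z^{k+2})\le f(w^k)+\bar f-\delta_{k+1}. \tag{14}$$

On the other hand, (2) and the failure of (7) say that

$$\tilde f_{k+1}\ge f(z^{k+1})-\tilde\varepsilon_{k+1},\qquad\tilde f_{k+1}>\bar f-\sigma\delta_k-\tilde\varepsilon_{k+1}. \tag{15}$$

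Adding these two inequalities and comparing with (14), we get

$$\delta_{k+1}-\sigma\delta_k<2\tilde\varepsilon_{k+1}+f(w^k)-f(z^{k+1}).$$

Since $\{z^k\}$ is bounded and $w^k-z^{k+1}\to0$, uniform continuity on bounded sets gives $f(w^k)-f(z^{k+1})\to0$. Thus $(1-\sigma)\bar\delta\le2\epsilon$, contradicting (11). ■

This completes the proof of Solodov's theorem. It also shows where his constant comes from: the two inequalities in (15) received equal weights. Unequal weights give the best constant. (Part (a) below can also be reached by the classical route, through a bound on $\|y^k\|$.)

**Proposition 4** *Let $\sigma\in(0,1)$.*

*(a) Theorem 3 remains true when (3) is weakened to*

$$\epsilon<\frac{1-\sigma}{3-2\sigma}\,\Delta_{\rm opt}. \tag{16}$$

*(b) For every $B_{\max}\ge3$, statement (a) becomes false if the fraction in (16) is replaced by any larger number.*

**Proof.** (a) In place of (11) we now have $\liminf_k\delta_k>\epsilon/(1-\sigma)\ge0$. Before the reflection, the proof of Theorem 3 used only that this lower limit is positive, so that part is unchanged. Fix $t>0$ and put $w^k:=z^{k+1}+t(z^{k+1}-z^{k+2})$. As in (14),

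$$(1+t)\tilde f_{k+1}=l_{k+1}(w^k)+t\,l_{k+1}(z^{k+2})\le f(w^k)+t(\bar f-\delta_{k+1}).$$

Adding the inequalities (15) with weights $1$ and $t$ yields

$$t(\delta_{k+1}-\sigma\delta_k)<(1+t)\tilde\varepsilon_{k+1}+f(w^k)-f(z^{k+1}).$$

Letting $k\to\infty$ gives $(1-\sigma)\bar\delta\le(1+1/t)\epsilon$. Since $t$ is arbitrary, $(1-\sigma)\bar\delta\le\epsilon$, a contradiction.

(b) Fix $\gamma\in(0,1)$ and take

$$n=1,\quad f(x)=\max\{x,0\},\quad x^0=1,\quad\gamma_k=\gamma,\quad\tilde\varepsilon_k=1-\sigma+\gamma,\quad\Delta_{\rm opt}=3-2\sigma.$$

Let the oracle return the cut $x\mapsto x$ at positive points and the cut $x\mapsto0$ elsewhere. This satisfies (2).

At the first iteration, $z^1=1-1/\gamma<0$ and $\delta_0=1/(2\gamma)\ge1-\gamma/2$. If $k\ge1$ and all earlier steps were null, then $B_k$ contains $l_0$ and the zero cut. Hence $\varphi_k=f$, $z^{k+1}=0$ and $\delta_k=1-\gamma/2$. In both cases $\tilde f_{k+1}=0$, and

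$$\delta_k+2E_k\ge3-2\sigma+\frac{3\gamma}{2}>\Delta_{\rm opt},\qquad\bar f_k-\tilde f_{k+1}-\tilde\varepsilon_{k+1}=\sigma-\gamma<\sigma\delta_k.$$

So (6) and (7) both fail, and by induction the run is infinite. Finally, $\epsilon/\Delta_{\rm opt}=(1-\sigma+\gamma)/(3-2\sigma)$ tends to the fraction in (16) as $\gamma\to0$. ■

As in [11], these results can be read as a stability statement. Suppose that the hypotheses of Theorem 3 hold and that the error bounds in the bundle are asymptotically at most a given number $\bar\epsilon$, however large. Then the method stops at a point satisfying (10) whenever

$$\Delta_{\rm opt}>\frac{3-2\sigma}{1-\sigma}\,\bar\epsilon .$$
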